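# Short Proofs for Local Clustering with Heat Kernel Pagerank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chung and Simpson concerns a set $S$ of volume $\varsigma$ and Cheeger ratio at most $\phi$. It states that, under two conditions, a sweep over an approximate heat kernel pagerank vector finds a cut of ratio at most $\sqrt{8\phi}$, for seeds making up half the volume of $S$. We prove this in two lines, for every seed and with the bound $2\sqrt\phi$. The proof is short because the two conditions alone imply the conclusion. We show that the theorem becomes false if the second condition is deleted, even for exact vectors. We also give a short proof that the bound $O(\sqrt\phi)$ does hold without that condition, provided the approximation is finer and the sweep may reach volume polynomial in $\varsigma/\phi$.

## 1 Introduction

A cluster in a network is a set of vertices with few edges to the rest. When the network is large, one would like to find a cluster near a given vertex without reading the whole graph. A standard method lets probability diffuse from that vertex, ranks the vertices by probability per degree, and tests the initial segments of the ranking. This test is called a *sweep*.

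Chung and Simpson [6] studied sweeps over approximate heat kernel pagerank. In this paper we simplify the proof of their main theorem and examine how much of it survives without its second condition.

### 1.1 Previous work

*Heat kernel pagerank.* Chung introduced heat kernel pagerank in [4] and applied it to local partitioning in [5]. The proof in [6] builds on [5]. It combines a Dirichlet eigenvalue bound, a differential inequality for the Lovász–Simonovits curve [9], and an averaging argument over seeds. We know of no other proof of that theorem.

*Local clustering.* The algorithms of Spielman and Teng [14] and of Andersen, Chung and Lang [1] find cuts of ratio $\sqrt\phi$ up to logarithmic factors. Oveis Gharan and Trevisan [13] and, independently, Kwok and Lau [7] removed these factors by allowing an output of volume $O(\varsigma^{1+\delta})$. Both papers analyze sweeps with the Lovász–Simonovits curve, over many time steps. In [13], a separate spectral argument shows that the good seeds have half the volume of $S$. O'Donnell and Witmer [12] simplified related arguments by passing to continuous time.

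The closest analysis to ours is that of Kwok, Lau and Lee [8]. Following Arora, Barak and Steurer [2], they obtain from a random walk a vector of small support and small Rayleigh quotient, and then round it. Our Lemma 4.4 follows that plan. In the other direction, Chan, Kwok and Lau [3] used noisy hypercubes to show that sweeps, including heat kernel sweeps, can miss small sparse cuts.

### 1.2 Our contributions

The main theorem, [6, Theorem 3], has two numbered conditions. Condition 1 fixes the temperature $t$. Condition 2 is an upper bound on the Cheeger ratio of the sweep itself.

1. We prove the theorem as stated, with a better constant and for all seeds (Theorem 4.1). The proof uses no lemma and no property of the heat kernel.
2. Since that proof says nothing about when condition 2 holds, we also prove a guarantee which does not assume it (Theorem 4.2). It keeps the temperature and the fraction of seeds of [6]. Its proof needs no Dirichlet eigenvalues and no Lovász–Simonovits curve, and the good seeds come directly from Markov's inequality.
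3. Theorem 4.2 allows a larger cut than [6] and requires a smaller error $\epsilon$. We show that neither change can be avoided altogether (Section 5).

| Result | Assumes condition 2 | Volume of cut | Cheeger ratio |
|---|---|---|---|
| [6, Theorem 3] | yes | $\le2\varsigma$ | $\le\sqrt{8\phi}$ |
| Theorem 4.1 | yes | $\le2\varsigma$ | $\le2\sqrt\phi$ |
| Theorem 4.2(a): large graphs, small $\epsilon$ | no | $\le2/\epsilon$ | $\le\sqrt{8\phi}$ |
| Theorem 4.2(b): all graphs, small $\epsilon$ | no | $\le2/\epsilon$ | $\le5\sqrt\phi$ |
| Theorem 5.1: an example | no | $\le2\varsigma$ | $\ge1/2$, while $\phi\to0$ |

*Table 1. Summary of results on sweeps.*

Our aim is simplicity. The algorithm of [13] has better volume and running time bounds than those obtained here.

### 1.3 Organization

Section 2 fixes notation, and Section 3 treats approximation. Section 4 proves the two sweep theorems and derives a clustering algorithm. Section 5 gives the example.

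## 2 Preliminaries

Let $G=(V,E)$ be a finite simple graph on $n$ vertices, with degrees $d_v\ge1$. For $T\subseteq V$, write $\chi_T$ for its indicator, $\mathrm{vol}(T)=\sum_{v\in T}d_v$ for its volume, and $\partial T$ for the set of edges leaving it. Put $\mathrm{vol}(G)=\mathrm{vol}(V)$. The *Cheeger ratio* of a nonempty proper subset $T$ is
$$\Phi(T)=\frac{|\partial T|}{\min(\mathrm{vol}(T),\mathrm{vol}(V\setminus T))}\le1 .$$

Given a vector $\nu$, list its support in decreasing order of $\nu(v)/d_v$, breaking ties arbitrarily. The nonempty initial parts of the list are the *segments* of $\nu$. The *$x$-local Cheeger ratio* $\Phi_x(\nu)$ is the least Cheeger ratio of a segment $T\ne V$ with $\mathrm{vol}(T)\le2x$.

For functions on $V$ we use
$$\langle f,g\rangle=\sum_v d_vf(v)g(v),\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathcal E(f)=\sum_{\{v,w\}\in E}(f(v)-f(w))^2 .$$
Note that $\sqrt{\mathcal E}$ is a seminorm and that $\mathcal E(f)\le2\|f\|^2$. We write $f^\circ$ for the component of $f$ orthogonal to the constants, and $x_+=\max(x,0)$. Logarithms are natural, $\phi>0$, and $0<\epsilon<1$.

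### 2.1 A Cheeger inequality for sweeps

The following form of Cheeger's inequality is standard (see Mihail [10]). We include the usual proof.

**Lemma 2.1.** *Every nonconstant $f$ has a nonempty proper level set $T=\{f>\theta\}$ with $\Phi(T)\,\|f^\circ\|\le\sqrt{2\mathcal E(f)}$.*

*Proof.* Let $\gamma$ be the least Cheeger ratio of such a set. Subtract a median from $f$ to obtain $g$, so that $\{g>0\}$ and $\{g<0\}$ each have volume at most $\mathrm{vol}(G)/2$. The function $F=g|g|$ has the same level sets as $f$. Hence
$$\gamma\|g\|^2=\gamma\int_{\mathbb R}\min\big(\mathrm{vol}\{F>\theta\},\mathrm{vol}\{F\le\theta\}\big)\,d\theta\le\int_{\mathbb R}|\partial\{F>\theta\}|\,d\theta=\sum_{\{v,w\}\in E}|F(v)-F(w)| .$$
Each term is at most $|g(v)-g(w)|\,(|g(v)|+|g(w)|)$. By Cauchy–Schwarz, the sum is at most $\sqrt{2\mathcal E(f)}\,\|g\|$. Finally, $\|g\|\ge\|f^\circ\|$. ∎

### 2.2 The heat kernel and its density

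Let $P$ be the transition matrix of the simple random walk, and let $\Delta=I-P$. Acting on column vectors, $\Delta$ is self-adjoint for our inner product, and $\langle f,\Delta f\rangle=\mathcal E(f)$. The *heat kernel pagerank* with seed $u$ and temperature $t$ is the probability distribution
$$\rho_{t,u}(v)=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}P^k(u,v)=e^{-t\Delta}(u,v).$$
We write $\rho_{t,u}(S)$ for its total mass on $S$. A sweep ranks vertices by the density $h_{t,u}(v)=\rho_{t,u}(v)/d_v$. By self-adjointness, $h_{t,u}=e^{-t\Delta}h_{0,u}$, where $h_{0,u}=\chi_{\{u\}}/d_u$. We will use the identities
$$\langle h_{0,u},f\rangle=f(u),\qquad \|h_{0,u}\|^2=\frac1{d_u}\le1,\qquad \|h_{t,u}^\circ\|^2=\|h_{t,u}\|^2-\frac1{\mathrm{vol}(G)}. \tag{1}$$

## 3 Approximating Heat Kernel Pagerank

Following [6], call $\nu$ an *$\epsilon$-approximate vector* of $\rho=\rho_{t,u}$ if

- $(1-\epsilon)\rho(v)-\epsilon\le\nu(v)\le(1+\epsilon)\rho(v)$ whenever $\nu(v)\neq0$, and
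- $\rho(v)\le\epsilon$ whenever $\nu(v)=0$.

Since $0\le\rho(v)\le1$, such a vector satisfies, at every vertex,
$$\rho(v)-2\epsilon\le\nu(v)\le\rho(v)+\epsilon\qquad\text{and}\qquad\nu(v)\le2\rho(v). \tag{2}$$

We compute one by the sampling method of [6], except that we do not cut the walks short.

> **SampleHKPR**$(G,t,u,\epsilon)$
> 1. Run $r=\lceil4/\epsilon^3\rceil$ independent random walks from $u$, each of Poisson length with mean $t$.
> 2. Let $\mu(v)$ be the fraction of the walks that end at $v$.
> 3. Return $\nu=(\mu-\epsilon/2)_+$.

**Theorem 3.1.** *With probability at least $1-\epsilon$, SampleHKPR returns an $\epsilon$-approximate vector of $\rho_{t,u}$. The expected number of walk steps is $O(t/\epsilon^3)$.*

*Proof.* Each endpoint has distribution $\rho=\rho_{t,u}$, so
$$\mathbb E\sum_v(\mu(v)-\rho(v))^2=\frac1r\sum_v\rho(v)(1-\rho(v))\le\frac{\epsilon^3}4 .$$
By Markov's inequality, with probability at least $1-\epsilon$ we have $|\mu(v)-\rho(v)|\le\epsilon/2$ for all $v$. Then $\rho-\epsilon\le\nu\le\rho$, which gives both requirements. ∎

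*Remark.* In [6, Theorem 1] the walks are limited to $K$ steps, with $K$ depending only on $\epsilon$. This cannot work for all $t$. Join $u$ by a path of length greater than $K$ to the center of a large star. No such walk reaches the center, but its heat kernel pagerank exceeds $0.4$ for large $t$.

## 4 Finding Cuts by a Sweep

We begin with the main theorem of [6]. There the conclusion is $\Phi_\varsigma(\hat\rho_{t,u})\le\sqrt{8\phi}$, for the seeds that satisfy conditions 1 and 2 and lie in some $S_t\subseteq S$ of volume at least $\varsigma/2$. The following statement contains it, with $S_t=S$.

**Theorem 4.1.** *Let $S$ have $s$ vertices, volume $\varsigma\le\mathrm{vol}(G)/4$, and $\Phi(S)\le\phi$. Let $u\in S$, and let $\hat\rho_{t,u}$ be an $\epsilon$-approximate vector of $\rho_{t,u}$. Suppose that*

1. $t=\phi^{-1}\log\big(\frac{2\sqrt\varsigma}{1-\epsilon}+2\epsilon s\big)$, *and*
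2. $\Phi_\varsigma(\hat\rho_{t,u})^2\le(4/t)\log2$.

*Then a sweep over $\hat\rho_{t,u}$ finds a set of volume at most $2\varsigma$ and Cheeger ratio at most $2\sqrt\phi$.*

*Proof.* Since $\varsigma\ge1$, condition 1 gives $t\ge\phi^{-1}\log2$. Condition 2 then gives $\Phi_\varsigma(\hat\rho_{t,u})^2\le4\phi$, and a segment attaining $\Phi_\varsigma(\hat\rho_{t,u})$ is the required set. ∎

*Remark.* Condition 2 is printed in [6] with right side "$4/t\log(2)$". The proof there calls it an assumption and uses it in the form $e^{t\Phi_\varsigma(\hat\rho_{t,u})^2/4}\le2$, which is the reading above.

We now drop condition 2. The next theorem allows every $t\ge\phi^{-1}\log(2\sqrt\varsigma)$, and in particular the temperature in condition 1.

**Theorem 4.2.** *Let $S$ have volume $\varsigma\le\mathrm{vol}(G)/4$ and $\Phi(S)\le\phi\le1$, and let $t\ge\phi^{-1}\log(2\sqrt\varsigma)$. In each case below there is a set $S_t\subseteq S$ of volume at least $\varsigma/2$ such that the stated bound holds for every $u\in S_t$ and every $\epsilon$-approximate vector $\nu$ of $\rho_{t,u}$.*

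*(a) If $\mathrm{vol}(G)\ge e^{6\phi t}$ and $\epsilon\le\phi e^{-6\phi t}/400$, then $\Phi_{1/\epsilon}(\nu)\le\sqrt{8\phi}$.*

*(b) If $\epsilon\le\phi e^{-20\phi t}/400$, then $\Phi_{1/\epsilon}(\nu)\le5\sqrt\phi$.*

The exact vector is $\epsilon$-approximate for every $\epsilon$. So part (b) gives the claim made in the abstract of [6]: for many seeds, a sweep over a single heat kernel pagerank vector finds a cut of ratio $O(\sqrt\phi)$.

The proof has two steps. First, the density flattens slowly for half of the seeds. Second, a density that flattens slowly has a good segment.

**Lemma 4.3.** *Let $S$ be as in Theorem 4.2, and let $t,\lambda>0$. Each of the following holds for a set of seeds $u\in S$ of volume at least $\varsigma/2$:*
$$\text{(a)}\quad\|h_{t,u}\|\ge\frac{e^{-2\phi t}}{\sqrt\varsigma},\qquad\qquad\text{(b)}\quad\|h_{t,u}^\circ\|\ge\Big(\frac34-\sqrt{\frac{2\phi}{\lambda}}\Big)\frac{e^{-\lambda t}}{\sqrt\varsigma}.$$

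*Proof.* (a) We differentiate the logarithm of a solution of the heat equation, a device that goes back to Nash [11]. Let $p_\tau=e^{-\tau\Delta}\chi_S$, so that $p_\tau(u)=\rho_{\tau,u}(S)$. This function takes values in $[0,1]$ and is positive on $S$. We have
$$\frac{d}{d\tau}\sum_{u\in S}d_u\log p_\tau(u)=\sum_{u\in S}\sum_{v\sim u}\Big(\frac{p_\tau(v)}{p_\tau(u)}-1\Big)\ge-|\partial S|\ge-\phi\varsigma .$$
Indeed, an edge inside $S$ contributes $x+1/x-2\ge0$ for some $x>0$, and an edge leaving $S$ contributes at least $-1$.

Since $p_0=1$ on $S$, integration gives $\sum_{u\in S}d_u\log(1/p_t(u))\le\phi t\varsigma$. The terms are nonnegative, so Markov's inequality gives $p_t(u)\ge e^{-2\phi t}$ on at least half the volume of $S$. Finally, $p_t(u)=\langle h_{t,u},\chi_S\rangle\le\|h_{t,u}\|\sqrt\varsigma$.

(b) Write $\chi_S^\circ=a+b$, where $a$ is the component in the eigenspaces of $\Delta$ with eigenvalue at most $\lambda$. Then $a$ is orthogonal to the constants, $\|a\|\le\sqrt\varsigma$, and $\lambda\|b\|^2\le\mathcal E(\chi_S)\le\phi\varsigma$.

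By Markov's inequality, $b(u)^2\le2\phi/\lambda$ on at least half the volume of $S$. Also $\chi_S^\circ=1-\varsigma/\mathrm{vol}(G)\ge3/4$ on $S$. So for these seeds,
$$\frac34-\sqrt{\frac{2\phi}\lambda}\le a(u)=\langle h_{0,u},a\rangle=\langle h_{t,u}^\circ,e^{t\Delta}a\rangle\le\|h_{t,u}^\circ\|\,e^{\lambda t}\sqrt\varsigma .\qquad∎$$

**Lemma 4.4.** *Let $R,t>0$. Suppose that $\|h_{t,u}^\circ\|\ge e^{-Rt}$ and that $\eta:=6\sqrt\epsilon\,e^{Rt}\le1$. Then every $\epsilon$-approximate vector $\nu$ of $\rho_{t,u}$ satisfies $\Phi_{1/\epsilon}(\nu)\le\sqrt{2R}+\eta$.*

*Proof.* Put $h=h_{t,u}$ and $N=\|h^\circ\|$. Expanding in eigenvectors of $\Delta$ shows that $F(\tau)=\|h_{\tau,u}^\circ\|^2$ is a nonnegative combination of exponentials. Hence $\log F$ is convex. Since $F(0)\le1$ and $F'(t)=-2\mathcal E(h)$,
$$\frac{2\mathcal E(h)}{N^2}=-(\log F)'(t)\le\frac{\log F(0)-\log F(t)}t\le2R. \tag{3}$$

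Let $g(v)=(\nu(v)/d_v-\epsilon)_+$. By (2), $0\le h-g\le\min(h,3\epsilon)$. Therefore
$$\|h-g\|^2\le3\epsilon\sum_vd_vh(v)=3\epsilon\le(\eta N/3)^2 .$$
The triangle inequality and (3) now give
$$\|g^\circ\|\ge(1-\eta/3)N>0,\qquad\sqrt{2\mathcal E(g)}\le\sqrt{2\mathcal E(h)}+2\|h-g\|\le(\sqrt{2R}+2\eta/3)N .$$
By Lemma 2.1, some nonempty proper level set $T=\{g>\theta\}$ has $(1-\eta/3)\Phi(T)\le\sqrt{2R}+2\eta/3$. As $\Phi(T)\le1$, it follows that $\Phi(T)\le\sqrt{2R}+\eta$.

Since $T\ne V$, we have $\theta\ge0$. Thus $T=\{v:\nu(v)/d_v>\theta+\epsilon\}$ is a segment of $\nu$. On $T$ we have $\epsilon d_v<\nu(v)\le2\rho_{t,u}(v)$, so $\mathrm{vol}(T)\le2/\epsilon$. ∎

*Proof of Theorem 4.2.* The assumption on $t$ says that $e^{2\phi t}\ge4\varsigma$. In case (a), let $S_t$ be the set of seeds from Lemma 4.3(a). By (1), they satisfy
$$\|h_{t,u}^\circ\|^2\ge4e^{-6\phi t}-1/\mathrm{vol}(G)\ge e^{-6\phi t}.$$
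In case (b), let $S_t$ be the set of seeds from Lemma 4.3(b) with $\lambda=8\phi$. They satisfy
$$\|h_{t,u}^\circ\|\ge e^{-8\phi t}/(4\sqrt\varsigma)\ge e^{-10\phi t}.$$
Apply Lemma 4.4 with $R=3\phi$ and $R=10\phi$, respectively. In both cases $\eta\le0.3\sqrt\phi$. The bounds follow from $\sqrt6+0.3<\sqrt8$ and $\sqrt{20}+0.3<5$. ∎

*Remark.* A constant factor more in the temperature gives $\sqrt{8\phi}$ without the size assumption in (a). Take $\lambda=15\phi/4$ and $t=5\phi^{-1}\log(51\sqrt\varsigma)$. Since $3/4-\sqrt{8/15}>1/51$, Lemma 4.3(b) allows $R=3.95\phi$. Lemma 4.4 then gives $\sqrt{8\phi}$ as soon as $\eta\le0.01\sqrt\phi$.

### 4.1 A clustering algorithm

We assume that $\mathrm{vol}(G)$ is known, and that a walk step, a degree or neighbor query, and a table lookup each take constant time.

> **SweepHKPR**$(G,u,\varsigma,\phi)$
> 1. Set $t=\phi^{-1}\log(2\sqrt\varsigma)$.
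> 2. If $\mathrm{vol}(G)\ge(4\varsigma)^3$, set $\epsilon=\phi(4\varsigma)^{-3}/400$. Otherwise set $\epsilon=\phi(4\varsigma)^{-10}/400$.
> 3. Let $\nu$ be the output of SampleHKPR$(G,t,u,\epsilon)$.
> 4. Return a segment attaining $\Phi_{1/\epsilon}(\nu)$, if there is one.

**Corollary 4.5.** *Let $S$ be as in Theorem 4.2. For a set of seeds in $S$ of volume at least $\varsigma/2$, SweepHKPR returns a set of Cheeger ratio at most $5\sqrt\phi$ with probability at least $1-\epsilon$. The bound is $\sqrt{8\phi}$ if $\mathrm{vol}(G)\ge(4\varsigma)^3$. The expected running time is $O(t/\epsilon^3)$, which is polynomial in $\varsigma/\phi$ and independent of $n$.*

*Proof.* Here $e^{2\phi t}=4\varsigma$, so Theorems 3.1 and 4.2 give the guarantee. The support of $\nu$ has at most $2/\epsilon$ vertices, and the sweep stops at volume $2/\epsilon$. Sampling therefore dominates the cost. ∎

## 5 An Assessment of the Hypotheses

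One might hope to delete condition 2 and keep the volume bound $2\varsigma$. The following example rules this out for every $\epsilon$, and for any constant in place of $\sqrt8$. It is in the spirit of the limitations found in [3], but uses only three blocks of vertices.

**Theorem 5.1.** *For every sufficiently large multiple $k$ of $5$, there is a graph with a set $S$ of volume $\varsigma=k^2\le\mathrm{vol}(G)/4$ and Cheeger ratio $\phi=5/k$ such that*
$$\Phi_\varsigma(\rho_{t,u})\ge\tfrac12\qquad\text{for all }u\in S\text{ and all }t\ge\phi^{-1}\log(2\sqrt\varsigma).$$

*Proof.* Let $S$ span a complete multipartite graph on $k$ vertices with parts of size $5$. Let $W$ and $Z$ be cliques on $2k$ and $3k$ further vertices. Join each vertex of $S$ to two vertices of $W$ and three of $Z$, using every vertex of $W\cup Z$ once. The degrees in $S,W,Z$ are $k,2k,3k$. So $\varsigma=k^2$, $\mathrm{vol}(G)=14k^2$ and $\Phi(S)=5/k$. We show that the sweep lists all of $W$ first.

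The space of functions constant on each block is invariant under $\Delta$. Hence so is its orthogonal complement, which consists of the functions with sum zero on each block. Decompose $h_{0,u}=k^{-2}\chi_S+w$ accordingly. By (1), $\|w\|\le1$.

On a clique with $m$ vertices, the sum of $(f(v)-f(v'))^2$ over the edges is $m\sum f^2-(\sum f)^2$. View $S$ as a clique with disjoint $5$-cliques removed. Counting only edges inside blocks, every $f$ in the orthogonal complement satisfies
$$\mathcal E(f)\ge(k-5)\sum_Sf^2+2k\sum_Wf^2+3k\sum_Zf^2\ge\tfrac12\|f\|^2$$
for $k\ge10$. Thus $\|e^{-t\Delta}w\|\le e^{-t/2}$, and each entry of $e^{-t\Delta}w$ is at most $e^{-t/2}$ in absolute value.

Next let $x,y,z$ be the values of $e^{-t\Delta}\chi_S$ on $W,S,Z$, as functions of $\tau=t/k$. The heat equation reads
$$x'=\tfrac12(y-x),\qquad y'=2(x-y)+3(z-y),\qquad z'=\tfrac13(y-z).$$
The differences $p=x-y$ and $q=y-z$ satisfy a system that does not involve $k$:
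$$p'=-\tfrac52p+3q,\qquad q'=2p-\tfrac{10}3q,\qquad p(0)=-1,\quad q(0)=1 .$$
Its decay rates are $\alpha=(35-\sqrt{889})/12<\frac12$ and $\beta=(35+\sqrt{889})/12\in(\frac{16}3,\frac{11}2)$. The coefficients of $e^{-\alpha\tau}$ in $p$ and $q$ are
$$\frac{11/2-\beta}{\beta-\alpha}>0\qquad\text{and}\qquad\frac{\beta-16/3}{\beta-\alpha}>0 .$$
So there are absolute constants $c,\tau_0>0$ such that $p,q\ge ce^{-\tau/2}$ for all $\tau\ge\tau_0$.

The assumption on $t$ gives $\tau\ge\frac15\log(2k)$. For large $k$, any $v\in W$ and $v'\notin W$ therefore satisfy
$$h_{t,u}(v)-h_{t,u}(v')\ge ck^{-2}e^{-\tau/2}-2e^{-k\tau/2}>0 .$$
Hence a segment of volume at most $2k^2$ consists of $j\le k$ vertices of $W$. It has volume $2kj$ and at least $j(2k-j)\ge kj$ boundary edges. ∎

*Remark.* The same graph shows that $\epsilon$ must shrink as $\varsigma$ grows. For $t$ as above, every entry of $\rho_{t,u}$ is at most $3k(k^{-2}+e^{-t/2})\le4/k$. So the zero vector is $\epsilon$-approximate whenever $\epsilon\ge4/\sqrt\varsigma$.

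*Remark.* The algorithmic statement [6, Theorem 4] is deduced there from the main theorem, and it too fails without condition 2. For fixed $\epsilon$, that algorithm samples $O(\log k)$ walks on our graph, so all its segments have $O(\log k)$ vertices. Every degree is at least $k$, so these segments have Cheeger ratio $1-o(1)$, while $\sqrt{8\phi}\to0$. Corollary 4.5 is an unconditional substitute, with a larger output volume and running time.
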